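\documentclass[11pt]{article}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\SNR}{\mathsf{SNR}}

\title{Wireless Sum Aggregation at a Constant Fraction\\ of the Interference-Free Rate\\[4pt]
\large for phase-free gains or path-loss exponent above four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast can a wireless network deliver the sum of its measurements to a sink? In the physical model, where interference is treated as noise, Halld\'orsson and Tonoyan obtained the rate $\Omega(1/\log^*\Delta)$, where $\Delta$ is the length diversity. We ask the same question about the underlying Gaussian channel, with static and known gains, long integer measurements, and no limit on latency.

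We show that \emph{every} planar pointset can aggregate $\Omega(\log(1+\SNR))$ bits per channel use, where $\SNR$ is the signal-to-noise ratio of the longest link of its minimum spanning tree. This holds for every path-loss exponent $\alpha>2$ when the gains carry no phases, and for $\alpha>4$ with arbitrary phases. The hidden constant depends only on $\alpha$. Thus, however many nodes there are, the network comes within a constant factor of what its best tree would achieve if each link had a private channel. An oblivious power assignment suffices.

The bound is tight whenever $\Delta$ is at most polynomial in $2+\SNR$. Scheduling cannot attain it: on large grids, treating interference as noise gives rate $O(1)$ at any power. We also show that $n$ random nodes in the unit square, with fixed power, have aggregation capacity $\Theta(\log n)$ with high probability, for every $\alpha>2$ and all phases.
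\end{abstract}

\section{Introduction}

A sensor network is often asked for a total, such as a count or an average. The usual method is to route the measurements up a tree and add them on the way. If the links did not disturb each other, the rate would be that of the weakest link. The minimum spanning tree (MST) would then be the best tree, and it would carry $\log(1+\SNR)$ bits per channel use, where $\SNR$ is the signal-to-noise ratio on its longest link. We call this the \emph{interference-free rate}. How much of it survives when all links share one channel?

Worst-case studies have treated this as a scheduling problem, in which links transmit together only if each can be decoded with the others regarded as noise. Halld\'orsson and Tonoyan~\cite{HT} showed that the MST can be scheduled in $O(\log^*\Delta)$ slots with global power control and in $O(\log\log\Delta)$ slots with oblivious power, and that both bounds are tight for the MST. Even a schedule of constant length, however, would leave the question open. Raising all powers raises the interference along with the signal, so the rate of a schedule saturates while the interference-free rate keeps growing.

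Aggregation offers an opportunity that scheduling does not use. Consider a chain $c\to b\to a\to\mathrm{sink}$ in which $c$ and $a$ transmit together. Node $a$ corrupts what $b$ receives. But $a$ knows exactly what it has added, and only the total matters, so $a$ can subtract the same amount from its own measurement. Node $c$ similarly corrupts what the sink receives. This is more awkward, since the sink is working on a frame that $c$ sent some time ago, and $c$ must therefore make its correction in advance. A second difficulty is that $b$ can no longer decode. It has to forward its noise, and in a large network the accumulated noise destroys the sum. We resolve both difficulties.

\paragraph*{Our Contribution}
We show that every planar pointset can aggregate sums of long integers at a constant fraction of the interference-free rate (Theorem~\ref{T:main}). We assume static, known gains and either a path-loss exponent $\alpha>4$, or $\alpha>2$ and gains without phases. The constant is independent of the number of nodes, their positions and the power. The protocol uses the MST, some auxiliary links, and an oblivious power scheme. Under these assumptions, the $\log^*\Delta$ and $\log\log\Delta$ barriers of~\cite{HT} are limits of scheduling that coding removes.

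The main tool is a way of removing noise from a sum \emph{without collecting the sum anywhere} (Theorem~\ref{T:key}). We divide the tree links into groups, inside which all interference is cancelled. Each node keeps the lattice part of what it holds and passes the small remainder towards a group leader. The leader rounds once, and this removes the noise of the whole group. The remainders need links of only constant quality, so a group may consist of pieces of the tree that are far apart.

The bound determines the capacity up to a constant factor whenever $\Delta\le(2+\SNR)^{O(1)}$ (Corollary~\ref{C:tight}). On large grids it exceeds the rate of every schedule by a factor of $\Omega(\log\SNR)$, even if the schedule may vary its trees, powers and data rates (Proposition~\ref{P:grid}). For $n$ uniformly random nodes in the unit square with fixed power, we obtain capacity $\Theta(\log n)$ with high probability, for all $\alpha>2$ and arbitrary phases (Corollary~\ref{C:random}). The rate obtained for these networks in~\cite{HT} is $\Omega(1/\log^* n)$.

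We do not settle worst-case pointsets with arbitrary phases and $2<\alpha\le4$. Our protocol also has very large latency, so the results concern capacity only.

\paragraph*{Related Work}
Scaling laws for computing functions in random networks were given by Giridhar and Kumar~\cite{GK}. The worst-case study in the physical model began with the $O(\log^4n)$-slot construction of Moscibroda and Wattenhofer~\cite{MW}. It was improved to $O(\log^2n)$~\cite{Mos}, to $O(\log n)$~\cite{HM}, and to the bounds of~\cite{HT}, which are our starting point.

Nazer and Gastpar~\cite{NG} showed that a receiver can decode a sum of lattice codewords directly. Applied at the sink, this gives a rate governed by the distance to the farthest node. The closest multi-hop results are those of Zhan, Park, Gastpar and Sahai~\cite{ZPGS} and of Jeon, Wang and Gastpar~\cite{JWG}. Their Gaussian networks have no broadcast component, meaning that a transmission reaches only its intended receiver. Interference alignment does give each link a constant fraction of its own capacity, but it needs time-varying gains~\cite{NGJV}, or generic gains and a power that tends to infinity while the network stays fixed~\cite{MGMK}. Logarithmic scaling is also known for gathering raw data by cooperative transmission~\cite{ElG,BZ}, where the $\Theta(\log n)$ bits are shared among all the nodes. To our knowledge, no earlier bound for arbitrary static multi-hop networks grows with $\SNR$ and is independent of the size of the network.

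Several of our ingredients are classical. Subtracting known interference modulo a lattice goes back to Tomlinson~\cite{Tom} and Harashima and Miyakawa~\cite{HaMi}, and we use dithers as Erez and Zamir~\cite{EZ} do. Relays of a single message can subtract interference or decode backwards in nested blocks~\cite{XK,KGG}. Our timing rule mirrors the latter, as the duality between sums and broadcast in~\cite{ZPGS} suggests. Our auxiliary links form greedy online trees~\cite{IW}, and the square-root power scheme is from~\cite{FKRV}.

\paragraph*{Roadmap.}
Sec.~\ref{S:model} gives the model and Sec.~\ref{S:protocol} the protocol and its analysis. Upper bounds on the capacity follow in Sec.~\ref{S:upper}, and the comparison with scheduling in Sec.~\ref{S:scheduling}. The lattices are constructed in the Appendix.

\section{Model and Problem}\label{S:model}

\paragraph*{Network and Channel}
The nodes form a set $R$ of $n\ge2$ distinct points in the plane, one of which is the sink. Time consists of synchronous channel uses. In each of them, a node $v$ either transmits a symbol $X_v\in\mathbb C$ or listens, in which case $X_v=0$. A listening node $u$ receives
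\[
Y_u=\sum_{v\ne u}h_{uv}X_v+Z_u,\qquad |h_{uv}|^2=d(u,v)^{-\alpha}.
\]
Here $\alpha>2$, $d$ is the Euclidean distance, and the noise terms are independent circular Gaussians of variance $N>0$. The gains $h_{uv}$ are fixed and known. Their phases are arbitrary unless stated otherwise. The gains are \emph{phase-free} if $h_{uv}=d(u,v)^{-\alpha/2}$, as in~\cite{XK}. Each node has average power at most $P$, and the nodes share randomness.

\paragraph*{Links and Power}
A link $i$ has a sender $s_i$, a receiver $r_i$, a length $l_i=d(s_i,r_i)$ and a power $P(i)>0$. The oblivious scheme $P_\tau$ makes $P(i)$ proportional to $l_i^{\tau\alpha}$. Let $T$ be an MST of $R$, directed towards the sink. Let $L$ be its largest link length, and $\Delta$ the ratio of $L$ to its smallest link length. We define
\[
\SNR=\frac{P}{NL^\alpha}.
\]

\paragraph*{Aggregation capacity}
In each of $F$ \emph{frames}, every node holds an integer in $[0,2^B)$, and the sink must output the sum of these integers. A protocol that takes $m$ channel uses has \emph{rate} $FB/m$. A rate $\rho$ is achievable if, for every $\epsilon>0$, some protocol of rate at least $\rho$ (for some $F$ and $B$) computes all the sums exactly with probability at least $1-\epsilon$ on every input. The \emph{aggregation capacity} $C(R)$ is the supremum of the achievable rates.

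Logarithms are to base 2. Hidden constants depend only on $\alpha$ unless stated otherwise.

\section{Aggregation Protocol}\label{S:protocol}

We separate the coding from the geometry by means of a \emph{plan}, which plays the role that a coloring plays in scheduling.

Fix a linear order $\prec$ on $R$ in which each node comes after its parent in $T$. Every link $i$ that we use has $r_i\prec s_i$. It may also have a \emph{helper} $u_i\prec s_i$, a second listening node whose signal is subtracted from that of $r_i$. The gain from link $j$ to link $i$ is
\[
H_{ji}=h_{r_is_j}-h_{u_is_j},
\]
where the second term is omitted if $i$ has no helper. We require $H_{ii}\neq0$. A plan has three parts.
\begin{itemize}
\item \emph{Groups.} The links of $T$, called \emph{tree links}, are partitioned into groups, which need not be connected. Let $V_G$ be the set of endpoints of the tree links of group $G$. The first node of $V_G$ is the \emph{leader} of $G$.
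\item \emph{Carry links.} Each other node of $V_G$ is the sender of exactly one additional link, its \emph{carry link} in $G$. These links also belong to $G$. All receivers and helpers of links of $G$ lie in $V_G$.
\item \emph{Slots and powers.} Each link has a power $P(i)\le P$ and one of $k$ slots. The links of a slot have distinct senders, and none of these senders is a receiver or a helper in that slot.
\end{itemize}
Write $j\sim i$ if $j\neq i$ and the two links have the same slot. The \emph{residual noise} of a link $i\in G$ is
\[
\nu(i)=\frac{2N+\sum_{j\sim i,\ j\notin G}P(j)|H_{ji}|^2}{P(i)|H_{ii}|^2}.
\]
This is essentially the reciprocal of the signal to interference and noise ratio (SINR), with the interference from the link's own group left out. The key theorem says that this omission is justified.

\begin{theorem}\label{T:key}
Consider a plan with $k$ slots. Suppose that in every group the values $\nu(i)$ sum to at most $\sigma$ over the tree links, and to at most $1/40$ over the carry links. Then
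\[
C(R)\ge\frac{\log(1/\sigma)-10}{k}.
\]
\end{theorem}

The proof, in Sec.~\ref{S:key}, makes no use of geometry. In Secs.~\ref{S:groups} and~\ref{S:phasefree} we construct plans with $k=O(1)$ and $\sigma=\SNR^{-\Omega(1)}$ for large $\SNR$. They give our main result.

\begin{theorem}\label{T:main}
Suppose that $\alpha>4$, or that $\alpha>2$ and the gains are phase-free. Then every planar pointset $R$, with any sink, has
\[
C(R)=\Omega(\log(1+\SNR)).
\]
The rate is achieved with the oblivious scheme $P_\tau$, where $\tau=1/2$ if $\alpha>4$ and $\tau=1/2+1/\alpha$ otherwise.
\end{theorem}

For dense random networks, a plan with a single group is enough, and it needs no assumption on the phases. We prove the following in Sec.~\ref{S:upper}.

\begin{corollary}\label{C:random}
Fix $\alpha>2$, $P$ and $N$, and let $R$ consist of $n$ independent uniform points in the unit square. With probability tending to 1, $C(R)=\Theta(\log n)$ for every choice of phases.
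\end{corollary}

\subsection{Relevant Issues}

\paragraph*{Short measurements}
Our protocols use long integers. Many $b$-bit measurements can be packed into one such integer, with $\lceil\log n\rceil$ zero bits between them. A rate $\rho$ therefore gives $\rho/(b+\lceil\log n\rceil)$ sums per channel use. The denominator is the size of a packet that can hold the sum, which is the natural unit in the scheduling model as well. Averages, counts and histograms reduce to sums. We make no claim about general compressible functions, such as the maximum.

\paragraph*{Rate vs.\ latency}
The nested blocks of Sec.~\ref{S:key} have length exponential in $n$, and we disregard the cost of lattice decoding.

\paragraph*{Knowledge}
A node needs exact gains only among the nodes of its own groups. For any fixed distribution of the inputs, the shared randomness can be removed by averaging, because the power constraint holds for each of its outcomes.

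\subsection{Proof of the Key Theorem}\label{S:key}

We may assume that $\sigma\le2^{-10}$. Let $q=\lfloor(200\sigma)^{-1/2}\rfloor$. Then
\begin{equation}\label{E:q}
q\ge2,\qquad 25q^2\sigma\le1/8,\qquad 2\log q\ge\log(1/\sigma)-10.
\end{equation}
A slot lasts $M$ channel uses, and a \emph{round} consists of the $k$ slots. We use the following lattices, constructed in the Appendix. The covering radius of a lattice is the largest distance from a point of the space to the lattice.

\begin{lemma}\label{L:lattice}
For all integers $q,M\ge2$ there are lattices $\Lambda'\subset\Lambda$ in $\mathbb C^M=\mathbb R^{2M}$ such that:
\begin{enumerate}
\item every nonzero vector of $\Lambda$ has norm at least $\sqrt M$;
\item the covering radii of $\Lambda$ and $\Lambda'$ are at most $2\sqrt M$ and $5q\sqrt M$, respectively;
\item $\Lambda'$ is the kernel of a surjective homomorphism $\varphi:\Lambda\to\mathbb Z_p$, for a prime $p>q^{2M}/2$.
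\end{enumerate}
\end{lemma}

Let $B=\lfloor\log(p/n)\rfloor$, so that a sum of measurements is determined by its residue modulo $p$. Node $v$ represents its measurement in frame $f$ by a vector $w_v(f)\in\Lambda$ that $\varphi$ maps to this measurement. It suffices for the sink to learn $\sum_vw_v(f)$ modulo $\Lambda'$.

For a tree link put $\Lambda_i=\Lambda'$ and $c_i=5q$. For a carry link put $\Lambda_i=\Lambda$ and $c_i=2$. We write $x\bmod\Lambda_i$ for the representative of $x+\Lambda_i$ in the Voronoi cell of $\Lambda_i$. Its norm is at most $c_i\sqrt M$.

\paragraph*{Timing}
Fix an integer $K>n$. Give the nodes, in the order $\prec$, the \emph{leads} $\theta(v)=1,\,K+1,\,(K+1)^2,\dots$, and let $\theta^*$ be the largest lead. Call an integer $f$ \emph{active} if $0\le f<K\theta^*$ and
\[
f\bmod K\theta(v)\ \ge\ \theta(v)\qquad\text{for every node }v.
\]
There are at least $(K-n)\theta^*$ active integers, and we use them to label the frames. Link $i$ transmits frame $f$ in its slot of round $f-\theta(s_i)$, and is silent at all other times. The rounds are numbered from $-\theta^*$ to $K\theta^*-1$.

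\paragraph*{Transmissions}
For each link $i$ and frame $f$, the shared randomness provides a \emph{dither} $U_i(f)$, uniform in the Voronoi cell of $\Lambda_i$, and a uniformly random $M\times M$ unitary matrix $Q_i(f)$. All of these are independent. The sender computes a vector $x_i(f)$ in the same cell, as described below, and transmits
\[
\kappa_iQ_i(f)x_i(f),\qquad\text{where }\kappa_i=\sqrt{P(i)}/c_i.
\]
This has power at most $P(i)$.

Let $Y_{r_i}$ and $Y_{u_i}$ be the vectors received during this transmission, with $Y_{u_i}=0$ if there is no helper. Put $\Phi_i(f)=(\kappa_iH_{ii}Q_i(f))^{-1}$. Then
\begin{equation}\label{E:received}
\Phi_i(f)(Y_{r_i}-Y_{u_i})=x_i(f)+\sum_{j\sim i}E_{ji}(f)+Z_i(f).
\end{equation}
Here $Z_i(f)$ comes from the Gaussian noise, and the interference term is
\begin{equation}\label{E:interference}
E_{ji}(f)=\kappa_jH_{ji}\,\Phi_i(f)\,Q_j(f')\,x_j(f'),\qquad f'=f+\theta(s_j)-\theta(s_i).
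\end{equation}
It is zero if $f'$ is not active.

\paragraph*{Accounts}
Each node $v\in V_G$ keeps an \emph{account} $A_{v,G}(f)\in\mathbb C^M$ for each frame $f$, initially zero. Every link $i\in G$ causes the following entries in the accounts for $G$ and $f$.
\begin{itemize}
\item The receiver adds $\Phi_i(f)Y_{r_i}-U_i(f)$. The helper, if any, subtracts $\Phi_i(f)Y_{u_i}$.
\item For each $j\in G$ with $j\sim i$, the sender $s_j$ subtracts $E_{ji}(f)$.
\end{itemize}
There are no other entries. By~\eqref{E:received}, the interference within $G$ cancels from the total:
\begin{equation}\label{E:total}
\sum_{v\in V_G}A_{v,G}(f)=\sum_{i\in G}\bigl(x_i(f)-U_i(f)\bigr)+\xi_G(f),
\end{equation}
where
\[
\xi_G(f)=\sum_{i\in G}\Bigl(Z_i(f)+\sum_{j\sim i,\ j\notin G}E_{ji}(f)\Bigr).
\]

\paragraph*{Settling a frame}
Once node $v$ knows all its entries for frame $f$, it \emph{settles} the frame as follows. We drop $f$ from the notation.
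\begin{enumerate}
\item For each group $G$ in which $v$ has a carry link $i$, it sets
\[
x_i=(A_{v,G}+U_i)\bmod\Lambda,\qquad z_{v,G}=A_{v,G}+U_i-x_i\in\Lambda.
\]
\item For each group $G$ that it leads, it lets $z_{v,G}$ be a point of $\Lambda$ nearest to $A_{v,G}$.
\item It forms $y_v=w_v+\sum_{G:\,v\in V_G}z_{v,G}\in\Lambda$. The sink outputs $\varphi(y_v)$. Any other node sets $x_i=(y_v+U_i)\bmod\Lambda'$ for its outgoing tree link $i$.
\end{enumerate}
A node $v$ other than the sink divides the labels into \emph{blocks} $[f_0,f_0+K\theta(v))$, where $f_0$ is a multiple of $K\theta(v)$. Just before round $f_0-\theta(v)$, it settles all frames of the block, \emph{in decreasing order}. This is in time for their transmission. The sink settles after the last round.

\begin{claim}\label{C:causal}
When a node settles a frame, it knows all its entries for that frame.
\end{claim}

\begin{proof}
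This is clear for the sink. Let another node $v$ settle $f\in[f_0,f_0+K\theta(v))$, and consider an entry caused by a link $i$. We have $s_i\ne v$, since receivers and helpers precede the sender, and links in the same slot have distinct senders.

Suppose that $v\prec s_i$. Apart from the shared randomness, the entry depends only on what $v$ received or transmitted in round $f-\theta(s_i)$. That round is over, because
\[
f-\theta(s_i)<f_0+K\theta(v)-(K+1)\theta(v)=f_0-\theta(v).
\]

Suppose that $s_i\prec v$. Then $v$ is neither the receiver nor the helper of $i$, so the entry is $-E_{ji}(f)$ for a link $j$ sent by $v$. The label $f'$ in~\eqref{E:interference} satisfies $0<f'-f<\theta(v)$. If $f'$ is not active, the entry is zero. Otherwise $f'$ lies at least $\theta(v)$ after the start of its block, so $f$ is in the same block. As $f'>f$, node $v$ has already settled $f'$ and knows $x_j(f')$.
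\end{proof}

\begin{claim}\label{C:correct}
If $\|\xi_G(f)\|<\sqrt M/2$ for every group $G$, then the sink outputs the correct sum for frame $f$.
\end{claim}

\begin{proof}
Let $o$ be the leader of $G$. Every other $v\in V_G$ has $A_{v,G}=z_{v,G}+x_i-U_i$, where $i$ is its carry link. Substituting this in~\eqref{E:total} cancels the carry links and leaves
\[
A_{o,G}=\sum_{\text{tree links }i\in G}(x_i-U_i)-\sum_{v\in V_G\setminus\{o\}}z_{v,G}+\xi_G.
\]
For a tree link, $x_i-U_i\in y_{s_i}+\Lambda'\subset\Lambda$. So $A_{o,G}-\xi_G$ is a point of $\Lambda$, and by Lemma~\ref{L:lattice} it is the unique nearest one. Hence $z_{o,G}=A_{o,G}-\xi_G$, and
\[
\sum_{v\in V_G}z_{v,G}\equiv\sum_{\text{tree links }i\in G}y_{s_i}\pmod{\Lambda'}.
\]
Now sum over the groups. The left side becomes $\sum_{v\in R}(y_v-w_v)$. The right side becomes $\sum_{v\ne\mathrm{sink}}y_v$, since every node except the sink sends exactly one tree link. Thus $y_{\mathrm{sink}}\equiv\sum_vw_v\pmod{\Lambda'}$.
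\end{proof}

\begin{claim}\label{C:noise}
For every $G$ and $f$, the probability that $\|\xi_G(f)\|\ge\sqrt M/2$ tends to 0 as $M\to\infty$, uniformly over the inputs.
\end{claim}

\begin{proof}
Fix the input. List the vectors $x_i(\cdot)$ of all links and frames in the order in which they are computed. Each has the form $(a+U)\bmod\Lambda_i$, where $U$ is its own dither. By the proof of Claim~\ref{C:causal}, $a$ is determined by the channel noise, the unitary matrices, and the dithers of earlier vectors in the list. Conditioned on all of these, the new vector is uniform in its Voronoi cell. So the whole family of vectors $x_i(\cdot)$ is independent of the channel noise and the unitary matrices.

Condition on this family and on the matrices of the links of $G$. Distinct links of $G$ transmit frame $f$ at distinct times, since they have different slots or different leads. Therefore each term $Z_i(f)$ of $\xi_G(f)$ depends on its own noise samples, and each nonzero term $E_{ji}(f)$ depends on its own matrix $Q_j(f')$. The terms are thus independent, and each has a unitarily invariant distribution. They satisfy
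\[
\mathbb E\|Z_i(f)\|^2\le\frac{2Nc_i^2}{P(i)|H_{ii}|^2}\,M,\qquad
\|E_{ji}(f)\|^2\le\frac{P(j)|H_{ji}|^2c_i^2}{P(i)|H_{ii}|^2}\,M.
\]
The number of terms is bounded independently of $M$. The squared norm of a Gaussian term has variance $O(M)$, where the constants may now depend on the plan. For two distinct terms $W$ and $W'$, invariance gives
\[
\mathbb E|\langle W,W'\rangle|^2=\mathbb E\|W\|^2\,\mathbb E\|W'\|^2/M=O(M).
\]
Expand $\|\xi_G(f)\|^2$ and apply Chebyshev's inequality. With probability tending to 1,
\[
\frac{\|\xi_G(f)\|^2}{M}\le\sum_{i\in G}c_i^2\nu(i)+o(1)\le25q^2\sigma+\frac4{40}+o(1)<\frac14,
\]
where the last step uses~\eqref{E:q}.
\end{proof}

For fixed $K$, the number of pairs $(G,f)$ does not depend on $M$. By Claims~\ref{C:correct} and~\ref{C:noise}, the error probability tends to 0 as $M\to\infty$. The rate is at least
\[
\frac{K-n}{K+1}\cdot\frac{2M\log q-\log n-2}{kM}.
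\]
Letting $M\to\infty$ and then $K\to\infty$ gives $C(R)\ge(2\log q)/k$. By~\eqref{E:q}, this proves Theorem~\ref{T:key}.\qed

\subsection{Grouping the Links of the MST}\label{S:groups}

We now turn to Theorem~\ref{T:main}. It suffices to prove it for $\SNR\ge S_0$, where $S_0$ is a large constant. Indeed, if $\SNR<S_0$, the nodes can use power $PS_0/\SNR$ for a fraction $\SNR/S_0$ of the time and stay silent otherwise. This gives rate $\Omega(\SNR)$, which is $\Omega(\log(1+\SNR))$.

Rescale signals and distances so that $P=N=1$. Then $\SNR=L^{-\alpha}$, and we may assume that $L$ is below any given constant. By Theorem~\ref{T:key}, we need a plan with $k=O(1)$ and $\sigma=O(L^c)$ for a constant $c>0$, whose carry links satisfy the bound $1/40$.

We use a sparsity property of the MST. By~\cite[Lemma 5 of the arXiv version]{HM}, a disk of radius $r/4$ contains at most 9 nodes incident to MST edges of length at least $r$. As degrees in a planar MST are at most 6, we have the following.

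\begin{lemma}[\cite{HM}]\label{L:mst}
For every disk of radius $r$, only $O(1)$ links of $T$ of length at least $r$ have an endpoint in the disk.
\end{lemma}

Call a set of links \emph{sparse} if every disk of radius $r$ contains the senders of $O(1)$ of its links of length at least $r$, for every $r>0$.

\begin{lemma}\label{L:sum}
Let $S$ be a sparse set of links with senders in a square of side $3D$ and lengths at most $\lambda\le4D$. For $r\le4D$, it has $O(D^2/r^2)$ links of length at least $r$. For every constant $\mu>2$,
\[
\sum_{i\in S}l_i^\mu=O(D^2\lambda^{\mu-2}).
\]
\end{lemma}

\begin{proof}
For the first statement, cover the square with $O(D^2/r^2)$ disks of radius $r$. The links with lengths in $(r/2,r]$ then contribute $O(D^2r^{\mu-2})$ to the sum. Add these bounds for $r=\lambda,\lambda/2,\dots$.
\end{proof}

\paragraph*{Cells and carry links}
Given a set of tree links of length at most $D$, tile the plane with square cells of side $D$ and group the links by the cell containing their sender. Each set $V_G$ has diameter at most $4D$ and lies in the square of side $3D$ concentric with its cell. Direct the carry link of each non-leader to its nearest predecessor in $V_G$. The carry links of $G$ are sparse: if two of them have length at least $r$, then the later sender is at distance at least $r$ from the earlier one. So Lemma~\ref{L:sum} applies to the links of either \emph{type}, tree or carry, in a group.

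Color the cells by their coordinates modulo an integer $J\ge10$. Two cells of the same color differ by a translation $JD\zeta$ with $\zeta\in\mathbb Z^2\setminus\{0\}$, and their groups satisfy
\begin{equation}\label{E:cells}
d(V_G,V_{G'})\ge JD|\zeta|/2.
\end{equation}
Note that $\sum_{\zeta\ne0}|\zeta|^{-\alpha}=O(1)$. Until $J$ is fixed, the constants in the noise estimates below do not depend on it.

\paragraph*{Slots}
Suppose that the groups are colored so that groups of the same color have disjoint node sets. For each group and type, give the nodes of $V_G$ labels from $\{1,2,3\}$, in the order $\prec$, so that each sender differs from its receiver and its helper. Let the slot of a link consist of the color of its group, its type, and the label of its sender. This meets the requirements of a plan and uses six slots per color.

\begin{proof}[Proof of Theorem~\ref{T:main} for $\alpha>4$]
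Group all tree links with a single constant cell size $D\le1/4$, assuming $L\le D$. Give each group the color of its cell. Use no helpers, and set $P(i)=l_i^{\alpha/2}\le1$.

Fix a type, and let $W$ be the largest total power of the links of this type in a group. By~\eqref{E:cells}, a link $i$ of this type has
\[
\nu(i)\le l_i^{\alpha/2}\bigl(2+O(W(JD)^{-\alpha})\bigr).
\]
The sum over a group is therefore $O(W+W^2(JD)^{-\alpha})$.

Apply Lemma~\ref{L:sum} with $\mu=\alpha/2>2$. For carry links, $W=O(D^{\alpha/2})$, so the sum is $O(D^{\alpha/2}+J^{-\alpha})$. Fix $D$ small enough and $J$ large enough to make it at most $1/40$. For tree links, $W=O(L^{\alpha/2-2})$, so we can take $\sigma=O(L^{\alpha/2-2})$. The number of slots is $6J^2=O(1)$.
\end{proof}

\subsection{Phase-Free Gains}\label{S:phasefree}

It remains to treat phase-free gains with $2<\alpha\le4$. Here the sum of $l_i^{\alpha/2}$ over a cell can be unbounded, and we make two changes. First, we use helpers. A distant sender is heard almost equally at the receiver and at the helper, so subtracting the two signals raises the decay exponent from $\alpha$ to $\alpha+2$. Second, we group shorter links in smaller cells.

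\paragraph*{The plan}
Let $\gamma=(\alpha-2)/2\in(0,1]$, $\delta=\gamma/10$ and $\eta=\gamma/(4\alpha)$. For $t=0,1,\dots$ put
\[
\lambda_t=L^{(1+\delta)^t},\qquad D_t=\lambda_t^{1-\delta},\qquad \varrho_t=\lambda_t^{\eta}.
\]
We assume that $4D_0\le1$. Then $\lambda_t\le D_t\le\varrho_t\le1$, and $\sum_t\lambda_t^{\gamma/2}=O(1)$.

\emph{Class} $t$ consists of the tree links with lengths in $(\lambda_{t+1},\lambda_t]$. Group them with cells of side $D_t$ and add carry links as in Sec.~\ref{S:groups}. These groups and carry links also have class $t$. Every link gets power $P(i)=l_i^{2+\gamma}\le1$.

For a link $i\in G$, consider the predecessors of $s_i$ in $V_G$ at distance at least $2l_i$ from $s_i$. Let the helper $u_i$ be a nearest one, and put $b_i=d(s_i,u_i)$. If there is none, $i$ has no helper, and we put $b_i=4D_t$. In both cases $l_i\le b_i\le4D_t$ and
\[
H_{ii}\ge(1-2^{-\alpha/2})\,l_i^{-\alpha/2}\ge l_i^{-\alpha/2}/2.
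\]
Since $\alpha=2+2\gamma$, it follows that
\begin{equation}\label{E:nu}
\nu(i)\le4l_i^\gamma\bigl(2+I_{=}(i)+I_{\ne}(i)\bigr).
\end{equation}
Here $I_=(i)$ is the sum of $P(j)|H_{ji}|^2$ over the links $j\sim i$ in other groups of the same class, and $I_{\ne}(i)$ is the corresponding sum over other classes.

\begin{lemma}\label{L:color}
The groups can be colored with $O(J^2)$ colors so that any two groups $G,G'$ of the same color satisfy the following. If they have the same class, their cells have the same color. If they have classes $t\ne t'$, then $d(V_G,V_{G'})\ge\varrho_{\max(t,t')}$.
\end{lemma}

\begin{proof}
Choose a constant integer $t_0$ with $(1+\delta)^{t_0-1}\ge1/\eta$. If $t'\le t-t_0$, then $\lambda_{t'+1}\ge\varrho_t$. Say that a group $G$ of class $t$ conflicts with a group $G'$ of class $t'\le t-t_0$ if $d(V_G,V_{G'})<\varrho_t$. Such a group $G'$ contains a tree link longer than $\varrho_t$ with an endpoint within $\varrho_t+4D_t\le5\varrho_t$ of the leader of $G$. By Lemma~\ref{L:mst}, there are $O(1)$ such groups for each $G$. So greedy coloring in increasing order of class separates all conflicting pairs with $O(1)$ colors. Let the final color of a group consist of its greedy color, its class modulo $t_0$, and the color of its cell.
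\end{proof}

Groups of the same color have disjoint node sets, so we can assign slots as before. Some links may have a distant helper or none at all. The next lemma shows that they matter little.

\begin{lemma}\label{L:helper}
Let $S$ be the links of one type in a group with cell size $D$, and let their lengths be at most $\lambda\le4D$. Then
\[
\sum_{i\in S}l_i^\gamma(b_i/D)^2=O\bigl(\lambda^\gamma\log(8D/\lambda)\bigr).
\]
\end{lemma}

\begin{proof}
For $l\in\{\lambda,\lambda/2,\dots\}$ and $b\in\{4D,2D,\dots\}$, let $S_{l,b}$ consist of the links with $l_i\in(l/2,l]$ and $b_i\in(b/2,b]$. Cover their senders with $O(D^2/b^2)$ squares of diameter $b/2$.

Among the links of $S_{l,b}$ with senders in one square, let $i$ have the last sender. Each of the other senders precedes $s_i$ and is at distance less than $b_i$ from it. By the choice of the helper, it is at distance less than $2l_i\le2l$ from $s_i$. By sparsity, the square contains $O(1)$ of these senders.

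Thus $|S_{l,b}|=O(D^2/b^2)$, and $S_{l,b}$ contributes $O(l^\gamma)$ to the sum. It is empty unless $b>l/2$, which leaves $O(\log(8D/l))$ values of $b$. Summing $l^\gamma\log(8D/l)$ over $l$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main} for phase-free gains and $2<\alpha\le4$]
Let $S$ be the links of one type in a group $G$ of class $t$. Put $D=D_t$. Put $\lambda=\lambda_t$ for tree links and $\lambda=4D$ for carry links. We sum~\eqref{E:nu} over $S$ in two parts.

\emph{The same class.} Let $i\in S$, and let $j\sim i$ belong to the group of class $t$ at offset $JD\zeta$. By~\eqref{E:cells}, $s_j$ is at distance at least $JD|\zeta|/2$ from all of $V_G$. If $i$ has a helper, then $d(r_i,u_i)\le2b_i$, and the mean value theorem for $x^{-\alpha/2}$ gives $|H_{ji}|\le\alpha b_i(JD|\zeta|/2)^{-\alpha/2-1}$. Hence
\[
|H_{ji}|^2=O\bigl((b_i/D)^2(JD|\zeta|)^{-\alpha}\bigr).
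\]
This also holds without a helper, as then $b_i=4D$. By Lemma~\ref{L:sum}, the links of this type in any group of class $t$ have total power $O(D^2\lambda^\gamma)$. Summing over $\zeta$,
\[
I_=(i)=O\bigl((b_i/D)^2J^{-\alpha}D^{-2\gamma}\lambda^\gamma\bigr).
\]
Lemma~\ref{L:helper} now gives
\[
\sum_{i\in S}l_i^\gamma I_=(i)=O\bigl(J^{-\alpha}(\lambda/D)^{2\gamma}\log(8D/\lambda)\bigr)=O\bigl(J^{-\alpha}(\lambda/D)^{\gamma}\bigr).
\]
For carry links this is $O(J^{-\alpha})$. For tree links, $\lambda/D=\lambda_t^\delta\le L^\delta$, so it is $O(L^{\delta\gamma})$.

\emph{Other classes and ambient noise.} A group of class $t'$ has total power $O(D_{t'}^{2+\gamma})$, by Lemma~\ref{L:sum}. A unit square meets the node sets of $O(D_{t'}^{-2})$ such groups. So the links of class $t'$ with senders in a unit square have total power $O(D_{t'}^\gamma)$.

Fix $i\in S$ and $t'\ne t$. By Lemma~\ref{L:color}, the senders of the links $j\sim i$ of class $t'$ are at distance at least $\varrho_{\max(t,t')}\ge\varrho_t\varrho_{t'}$ from $V_G$. Sum over a tiling by unit squares, using $\alpha>2$. The total power received from these links at any node of $V_G$ is
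\[
O\bigl(D_{t'}^\gamma(\varrho_t\varrho_{t'})^{-\alpha}\bigr)
=O\bigl(\lambda_{t'}^{(1-\delta)\gamma-\gamma/4}\lambda_t^{-\gamma/4}\bigr)
=O\bigl(\lambda_{t'}^{\gamma/2}\lambda_t^{-\gamma/4}\bigr).
\]
Since $|H_{ji}|^2\le2|h_{r_is_j}|^2+2|h_{u_is_j}|^2$, summing over $t'$ gives $2+I_{\ne}(i)=O(\lambda_t^{-\gamma/4})$.

By Lemma~\ref{L:sum}, $G$ has $O(D_t^2/\lambda_{t+1}^2)=O(\lambda_t^{-4\delta})$ tree links, and it has at most twice as many carry links. All have length at most $4D_t$. As $(1-\delta)\gamma-4\delta\ge\gamma/2$, we obtain $\sum_{i\in S}l_i^\gamma=O(\lambda_t^{\gamma/2})$. Therefore
\[
\sum_{i\in S}l_i^\gamma\bigl(2+I_{\ne}(i)\bigr)=O(\lambda_t^{\gamma/4})=O(L^{\gamma/4}).
\]

Combining the two parts, the carry links of a group have total residual noise $O(J^{-\alpha}+L^{\gamma/4})$. This is at most $1/40$ when $J$ is a large constant and $L$ is small enough. For the tree links we can take $\sigma=O(L^{\delta\gamma})$, since $\delta\le1/4$. The number of slots is $O(J^2)=O(1)$, so Theorem~\ref{T:key} completes the proof.
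\end{proof}

\section{Impossibility Results}\label{S:upper}

The standard cut-set bound around a single node shows that Theorem~\ref{T:main} cannot be improved in general. It applies to all protocols and all phases.

\begin{proposition}\label{P:cut}
For every node $v$ other than the sink,
\[
C(R)\le\log\Bigl(1+\frac PN\sum_{u\ne v}d(u,v)^{-\alpha}\Bigr)\le\log\bigl(1+O(\Delta^\alpha)\,\SNR\bigr).
\]
\end{proposition}

\begin{proof}
Let the measurements of $v$ be uniformly random and all others zero. The sink must then learn the $FB$ bits held by $v$. Merge all the other nodes into one receiver, which can subtract their own transmissions. What remains is a memoryless Gaussian channel with one input, $n-1$ outputs and feedback. Feedback does not increase its capacity, which is the middle expression (see~\cite{EK}).

The shortest link of $T$ joins a closest pair, so all distances are at least $L/\Delta$. Hence $O(4^a)$ nodes lie within distance $2^aL/\Delta$ of $v$, for every $a\ge0$. As $\alpha>2$, the sum is $O((\Delta/L)^\alpha)$.
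\end{proof}

Together with Theorem~\ref{T:main}, this determines the order of the capacity.

\begin{corollary}\label{C:tight}
Suppose that $\alpha>4$, or that $\alpha>2$ and the gains are phase-free. If $\Delta\le(2+\SNR)^c$, then $C(R)=\Theta(\log(1+\SNR))$, with constants depending only on $\alpha$ and $c$.
\end{corollary}

In particular, under the same assumption on the gains, this covers every connected subset of a square grid, at every power.

\begin{proof}[Proof of Corollary~\ref{C:random}]
With probability tending to 1, all distances are at least $n^{-2}$, and every cell of a suitable grid of side $\Theta(\sqrt{\log n/n})$ contains a node. The first event and Proposition~\ref{P:cut} give $C(R)=O(\log n)$. The second gives $L=O(\sqrt{\log n/n})$.

For the lower bound, put all tree links in one group, and let the carry link of each node be a second copy of its tree link. Use power $P$ and no helpers. Use four slots, according to the type of a link and the parity of its depth. There are no other groups, so for either type Lemma~\ref{L:sum} gives
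\[
\sum_i\nu(i)=\frac{2N}P\sum_{i\in T}l_i^\alpha=\frac NP\cdot O(L^{\alpha-2})=n^{-\Omega(1)}.
\]
Theorem~\ref{T:key} now gives $C(R)=\Omega(\log n)$.
\end{proof}

\section{Is Scheduling Optimal for Aggregation?}\label{S:scheduling}

The schedules of~\cite{HT} use a fixed SINR threshold, so their rate cannot grow with the power. One might hope to recover Theorem~\ref{T:main} by adapting the data rates to the SINR. We show that this is impossible.

In a \emph{generalized schedule}, each channel use has an arbitrary set of links with distinct senders. Their powers are arbitrary, subject to the average constraint. Link $i$ is credited with $\log(1+\mathrm{SINR}_i)$ bits, where
\[
\mathrm{SINR}_i=\frac{P(i)\,l_i^{-\alpha}}{N+\sum_{j\ne i}P(j)\,d(s_j,r_i)^{-\alpha}}.
\]
To aggregate at rate $\rho$, every node except the sink must send at least $\rho$ bits per channel use on average.

\begin{proposition}\label{P:grid}
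On the $\sqrt n\times\sqrt n$ grid, every generalized schedule has rate $O\bigl(1+\frac1n\log(1+\SNR)\bigr)$.
\end{proposition}

\begin{proof}
Let the spacing be 1, so that $\SNR=P/N$. Order the links of one channel use by non-increasing power. For each link $i$ except the first, let $e_i$ be the distance from $s_i$ to the nearest sender of an earlier link. The interference from that link alone gives
\[
\mathrm{SINR}_i\le\Bigl(\frac{e_i+l_i}{l_i}\Bigr)^\alpha\le(1+e_i)^\alpha.
\]
The senders with $e_i\ge2^a$ are at mutual distance at least $2^a$, and there are none unless $2^a\le\sqrt{2n}$. So there are $O(n/4^a)$ of them. All links except the first are therefore credited with $O\bigl(\sum_{a\ge0}(a+1)n/4^a\bigr)=O(n)$ bits in total.

The power of the first link averages at most $nP$ over time. By concavity, that link is credited with at most $\log(1+n\,\SNR)$ bits on average. Hence $(n-1)\rho\le O(n)+\log(1+n\,\SNR)$, which gives the bound.
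\end{proof}

On grids with $n\ge\log(1+\SNR)$, scheduling is thus limited to a constant rate, while the capacity is $\Theta(\log(1+\SNR))$ under the assumptions of Theorem~\ref{T:main}.

\section{Conclusion}

For sums of long integers, interference costs only a constant factor against the best tree with private channels, on every planar pointset. We proved this for $\alpha>4$ with arbitrary phases and for $\alpha>2$ with phase-free gains.

The main open case is that of arbitrary phases with $2<\alpha\le4$, where helpers need not cancel distant senders. It is also open whether the same rate can be reached with polynomial latency, with imprecise knowledge of the gains, or for functions such as the maximum.

\appendix

\section{Nested Lattices}

\begin{proof}[Proof of Lemma~\ref{L:lattice}]
We obtain $\Lambda$ by the greedy argument of Rogers~\cite{Rog}. Start with $\Lambda=\sqrt M\,\mathbb Z^{2M}$. Suppose that the covering radius $r$ of $\Lambda$ exceeds $2\sqrt M$, and take a point at distance $r$ from $\Lambda$. It is within $r/2$ of some $y\in\frac12\Lambda$, so $y$ is at distance at least $r/2>\sqrt M$ from $\Lambda$. Replace $\Lambda$ by the lattice $\Lambda\cup(y+\Lambda)$. This keeps the minimum distance at least $\sqrt M$ and halves the volume of the Voronoi cell. That cell always contains a ball of radius $\sqrt M/2$, so the process stops.

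By Bertrand's postulate there is a prime $p$ with $q^{2M}/2<p<q^{2M}$. Since $q,M\ge2$, we have $p>4q$. Let $A$ be the set of points of $\Lambda$ of norm at most $2q\sqrt M$. The covering radius of $q\Lambda$ is at most $2q\sqrt M$, so $A$ meets every coset of $q\Lambda$ in $\Lambda$. Thus $|A|\ge q^{2M}>p$.

Choose $\varphi:\Lambda\to\mathbb Z_p$ by giving independent uniform values to the vectors of a basis. For distinct $a,a'\in A$ we have $\|a-a'\|\le4q\sqrt M<p\sqrt M$. Hence $a-a'\notin p\Lambda$, and $\varphi(a)=\varphi(a')$ with probability $1/p$. So, for some $\varphi$, at most $|A|+|A|^2/p$ ordered pairs in $A\times A$ have equal images. By the Cauchy--Schwarz inequality,
\[
|\varphi(A)|\ge\frac{|A|^2}{|A|+|A|^2/p}>\frac p2.
\]
It follows that $\varphi(A)$ meets $z-\varphi(A)$ for every $z\in\mathbb Z_p$, that is, $\varphi(A+A)=\mathbb Z_p$. Therefore $\varphi$ is surjective, and every coset of $\Lambda'=\ker\varphi$ in $\Lambda$ contains a point of norm at most $4q\sqrt M$. The covering radius of $\Lambda'$ is thus at most $(4q+2)\sqrt M\le5q\sqrt M$.
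\end{proof}

\end{document}
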